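# Convergence of Time-Frozen Discrete Diffusion: The Sharp Order Is Three Halves

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-frozen sampler for discrete diffusion on $[S]^d$ holds the noise level of the score fixed during each step and simulates the resulting Markov chain exactly. Zhang, Chen and Gu stated that its Kullback-Leibler (KL) error is of order $dh^2$ for step size $h$. We show that this fails even with exact scores, and we determine the correct rate. For the best deterministic grid with $K\lesssim(d/\log d)^{1/3}$ steps, the worst-case KL error of the output is $\Theta(d/K^{3/2})$. On a uniform grid with early stopping, the error passes through three regimes as $h$ grows: $dh^2$, $d^{3/2}h^3$ and $dh^{3/2}$. Our bounds match up to constants in the outer regimes and up to logarithms in the middle one. The lower bounds, proved for even $S$, add exponentially rare codes to the data, with thresholds placed just above the grid points. These codes capture the sampler with overwhelming probability. A random shift of the grid restores second order.

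## 1 Introduction

Score-based discrete diffusion models generate sequences by reversing a continuous-time Markov chain (CTMC) that corrupts tokens independently (Campbell et al., 2022; Lou et al., 2024). The reverse rates depend on the noise level and on the current state. The $\tau$-leaping sampler freezes both during a step, and its KL error is $\tilde O(dh)$ (Dmitriev et al., 2026a).

Zhang, Chen and Gu (2025), henceforth ZCG, proposed freezing only the noise level. Their sampler needs the score at just $K$ levels, although it re-evaluates the score after every jump. Their two main theorems state a discretization error of order $dh^2$. This would mean that $\tilde O(\epsilon^{-1/2})$ levels give KL error $\epsilon$ per token in any dimension.

We ask how small the error of this sampler can be made by a better analysis or a better grid. Our contributions are the following.

1. We prove an upper bound of order $dK^{-3/2}$ for every data distribution. It needs no early stopping, and its discretization term does not depend on $S$.
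2. For every deterministic grid with $K\lesssim(d/\log d)^{1/3}$ steps, we construct data on which the error is $\Omega(dK^{-3/2})$ with exact scores. The bound concerns the law of the output, not only the law of the path. Hence $\Theta(\epsilon^{-2/3})$ levels are necessary and sufficient for error $\epsilon$ per token, and Theorems 1 and 2 of ZCG are false as stated.
3. For uniform grids with early stopping, we determine the worst-case error over the whole range of step sizes, up to logarithms.

**Notation.** We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both directions hold. Constants $c,C>0$ are universal unless stated otherwise, and $d\ge2$. The uniform law is $\pi$. We write $D_I(a\Vert b)=a\log(a/b)-a+b$, and $\mathrm{kl}$ is the KL divergence between Bernoulli laws.

## 2 Related Work

**Table 1.** Worst-case KL discretization error with exact scores, for fixed even $S$ and a fixed small early stopping time.

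| Sampler and grid | Range | Error | Reference |
|---|---|---|---|
| $\tau$-leaping, uniform | $h\le1$ | $\lesssim dh\log(S/h)$ | Dmitriev et al. (2026a) |
| Time-frozen, uniform | $h\le 1$ | $\lesssim dh^2T$ (claimed) | ZCG |
| Time-frozen, uniform | $h\le d^{-1/2}$ | $\asymp dh^2$ | Theorem 3 |
| Time-frozen, uniform | $d^{-1/2}\le h\le(\log d/d)^{1/3}$ | $d^{3/2}h^3$ up to logarithms | Theorem 3 |
| Time-frozen, uniform | $h\ge(\log d/d)^{1/3}$ | $\asymp dh^{3/2}$ | Theorem 3 |
| Time-frozen, best deterministic | $K\lesssim(d/\log d)^{1/3}$ | $\asymp dK^{-3/2}$ | Corollary 1 |

**Convergence of Discrete Diffusion Samplers.** Chen and Ying (2024) simulate the reverse chain exactly, using scores at a continuum of levels. Dmitriev et al. (2026a) give the $\tau$-leaping bound in Table 1, together with a lower bound specific to that sampler. Dmitriev et al. (2026b) and Chen and Wang (2026) give first-order bounds in terms of dual total correlation. Ren et al. (2025) study higher-order solvers. We know of no earlier lower bound for the time-frozen sampler.

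**Random Codes and Lower Bounds.** Xun and Price (2026) and Chen and Wang (2026) use the narrow critical window of a random code to prove $\tilde\Omega(\sqrt d)$ query lower bounds against adversarial score errors. The underlying threshold is that of soft covering (Han and Verdú, 1993) and of the random energy model (Derrida, 1981; Biroli et al., 2024). We use the same threshold. Our scores are exact, however, and our codes carry almost none of the data mass.

## 3 Backgrounds on Score-Based Discrete Diffusion

The forward chain resamples each coordinate uniformly at rate one. Its generator $Q$ is symmetric, with $Q(x,x')=1/S$ for Hamming neighbors. For data $p$, define
$$q_t=e^{tQ}p,\qquad s_t(x,x')=\frac{q_t(x')}{q_t(x)},\qquad v_t=\partial_t\log q_t=\frac{Qq_t}{q_t}.$$
The reverse chain has rates $Q(x,x')s_t(x,x')$. We use two facts from ZCG (Lemma 2 and Proposition 2), which our counterexamples do not affect:
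$$s_t\le1+\frac{S}{e^t-1},\qquad \mathrm{KL}(q_t\Vert\pi)\le de^{-t}\log S.\tag{1}$$

For positive laws $\mu,\nu$, put
$$\mathcal J(\mu\Vert\nu)=\sum_{x\ne x'}\mu(x)Q(x,x')\,D_I\Big(\frac{\mu(x')}{\mu(x)}\Big\Vert\frac{\nu(x')}{\nu(x)}\Big).$$
If $\mu_t$ and $\nu_t$ solve the forward equation, differentiation gives the standard identity
$$\partial_t\,\mathrm{KL}(\mu_t\Vert\nu_t)=-\mathcal J(\mu_t\Vert\nu_t).\tag{2}$$

Let $P,P'$ be path laws of finite chains with initial laws $\mu,\mu'$ and rates $r,r'$ that are positive on the same pairs. By Girsanov's formula, $dP'/dP$ is the initial likelihood ratio times $\prod_{\rm jumps}(r'/r)\exp(-\int\sum_{x'}(r'-r)\,dt)$. It follows that
$$\mathrm{KL}(P\Vert P')=\mathrm{KL}(\mu\Vert\mu')+\int\mathbb E_P\sum_{x'}D_I(r\Vert r')\,dt,\tag{3}$$
$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2\le\big(1+\chi^2(\mu'\Vert\mu)\big)\exp\int\max_x\sum_{x'}\frac{(r'-r)^2}{r}\,dt.\tag{4}$$

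## 4 Problem Setting

**Grid.** Fix $0\le\delta=t_0<\dots<t_K=T$. Let $h_k=t_k-t_{k-1}$ and $h_0=0$. Put $b(t)=t_k$ for $t\in(t_{k-1},t_k]$, and $b(t)=\infty$ for $t>T$. The grid is uniform if $h_k=h$ for all $k\ge1$.

**Algorithm.** The time-frozen sampler starts from $\pi$. For $k=K,\dots,1$, it runs the chain with rates $Q(x,x')\hat s_{t_k}(x,x')$ for time $h_k$, where $\hat s>0$ is a score estimate. Its output law is $\hat p$. We index its path by the noise level $t$, which decreases from $T$ to $\delta$.

**Discretization Error.** Put
$$D(t,u)=\mathcal J(q_t\Vert q_u),\qquad \mathcal D=\int_\delta^TD(t,b(t))\,dt,\qquad I(t)=\frac d{e^t-1}.$$
With exact scores, (1), (3) and data processing give
$$\mathrm{KL}(q_\delta\Vert\hat p)\le de^{-T}\log S+\mathcal D.\tag{5}$$
The case $\delta=0$ follows by stopping at a positive level and letting it tend to zero.

## 5 Main Results

We use the score error assumption of ZCG.

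**Assumption 1.** $\displaystyle\int_\delta^T\sum_{x\ne x'}q_t(x)Q(x,x')\,D_I\big(s_{b(t)}(x,x')\Vert\hat s_{b(t)}(x,x')\big)\,dt\le\epsilon_{\rm score}.$

**Theorem 1 (Upper bound).** *Suppose that Assumption 1 holds, that $s_{t_k}\le M\hat s_{t_k}$ for some $M\ge1$ and all $k\ge1$, and that $h_1\le\dots\le h_K\le3$. Then for every $S$ and $p$,*
$$\mathrm{KL}(q_\delta\Vert\hat p)\le de^{-T}\log S+3\epsilon_{\rm score}+(2+\log M)\mathcal D,\qquad\mathcal D\lesssim\sqrt{\mathsf A\mathsf B},$$
*where $\mathsf A=\sum_{k=1}^K(h_k^2-h_{k-1}^2)I(t_k)$ and $\mathsf B=\sum_{k=1}^Kh_k^2I(t_k)$. On a uniform grid with $\delta>0$,*
$$\mathcal D\lesssim dh^{3/2}\sqrt{\delta^{-1}\log(2+1/\delta)}.$$

The proof is in Appendix A.1. Our main theorem shows that the exponent $3/2$ cannot be improved.

**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that the following holds for even $S$, $0\le\delta\le1/100$ and exact scores.*

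*(a) For every grid with $K\le c(d/\log d)^{1/3}$, some $p$ satisfies*
$$\mathrm{KL}(q_\delta\Vert\hat p)\ge c\,dK^{-3/2}.$$

*(b) For every uniform grid with $h\le1$ and $T\ge\log(1/h)$, some $p$ satisfies*
$$\mathrm{KL}(q_\delta\Vert\hat p)\ge c\,dh^2\sqrt{1+\min\Big\{\frac1h,\frac{dh^2}{\log d}\Big\}}.$$

*When $\delta=0$, the law $p$ has full support and scores at most $201$, and the entries of each one-dimensional marginal are within a factor $3$ of each other.*

The proof is in Appendix A.2. The two theorems give the minimax rate over grids.

**Corollary 1.** *Use exact scores. For all $S$, $p$ and $\delta\ge0$, the grid $t_k=\delta-3\log\big(1-(k/(K+1))^3\big)$ gives*
$$\mathrm{KL}(q_\delta\Vert\hat p)\lesssim dK^{-3/2}+dK^{-3}\log S.$$
*Hence, for fixed even $S$, $0\le\delta\le1/100$ and $K\le c(d/\log d)^{1/3}$,*
$$\inf_{\text{grids with $K$ steps}}\ \sup_p\ \mathrm{KL}(q_\delta\Vert\hat p)\asymp dK^{-3/2}.$$

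For uniform grids we also treat smaller steps.

**Theorem 3 (Three regimes).** *Fix an even $S$ and $\delta\in(0,1/100]$, and let constants depend on them. Take a uniform grid with $h\le1$ and $2\log(1/h)\le T\le d$. With exact scores, $\mathcal E=\sup_p\mathrm{KL}(q_\delta\Vert\hat p)$ satisfies*
$$\begin{array}{ll}\mathcal E\asymp dh^2&\text{if }h\le d^{-1/2},\\[2pt] (dh^2)^{3/2}/\sqrt{\log d}\lesssim\mathcal E\lesssim(dh^2+\log d)^{3/2}&\text{if }d^{-1/2}\le h\le(\log d/d)^{1/3},\\[2pt] \mathcal E\asymp dh^{3/2}&\text{if }h\ge(\log d/d)^{1/3}.\end{array}$$

Two short propositions complete the picture. The first shows that the hard data must depend on the grid. The second shows that Theorem 3 needs early stopping.

**Proposition 1.** *Let $\delta>0$, $h\le1$ and $t_k=\delta+(k-1+\Upsilon)h$ for $k\ge1$, with $\Upsilon$ uniform on $(0,1]$. Then $\mathbb E\,\mathcal D\lesssim dh^2/\delta$ for every $p$.*

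**Proposition 2.** *Let $p(x)=2^{-d}(1+\frac12\prod_ix_i)$ on $\{\pm1\}^d$. With $\delta=0$, exact scores and any uniform grid with $h\ge C/d$, we have $\mathrm{TV}(p,\hat p)\ge1/5$.*

**Comparison with ZCG.** Take $S=2$, exact scores, $h\asymp d^{-1/4}$ and $T=\log d+O(1)$. Their Theorem 1 (with $\delta=1/100$) and their Theorem 2 (with $\delta=0$) assert an error of $O(\sqrt d\log d)$ on our examples. Theorem 2(b) gives $\Omega(d^{5/8})$.

The data in Proposition 2 have uniform marginals and scores at most $3$. They therefore also refute the $\tilde O(\sqrt{d/\epsilon})$ step count in ZCG's Corollary 2. The step count in their Corollary 1 falls in our first regime, and it is valid for exact scores and fixed $S$ and $\delta>0$.

The gap is in their score movement bounds (Lemmas 3 and 5). The proofs factor the kernel $q_{t|t'}$ over coordinates with $t'>t$. That is a reverse kernel, and it need not factor for non-product data.

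## 6 Overview of Key Proof Techniques

**Moving the Grid Points.** For a fixed lag $\ell\ge0$, (2) gives
$$\int_a^\infty D(t,t+\ell)\,dt\le\mathrm{KL}(q_a\Vert q_{a+\ell}).\tag{6}$$
So $D$ has total mass $O(dh^3)$ on the strip $0\le u-t\le2h$. The error $\mathcal D$ evaluates $D$ only on the lines $u=t_k$. We thicken these lines to width $\rho$ at total cost $O(d\rho)$, using a one-sided bound on $\partial_uv_u$ in the spirit of Li and Yau (1986). Thus $\mathcal D\lesssim dh^3/\rho+d\rho$, and the best choice is $\rho=h^{3/2}$.

**Traps.** Split the state as $(y,z)$. For each grid level, take a random code in the $y$-space whose covering radius exceeds the expected number of flipped bits by about $\rho d$. At that level, the score of the code pulls a typical $y$ toward its nearest codewords. Resisting this pull has probability $e^{-c\rho d}$ per unit time. For each code to dominate the previous one at its own level, consecutive mixture weights must differ by a factor $e^{Cd\rho^2}$.

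**Making Rare Components Dominate.** The coordinates $z$ are biased bits, so their mean reveals the current noise level. During most of a step, this reading differs from the frozen level by order $h$. We give the code components slightly different biases, which earns them a likelihood advantage $e^{cdh^2}$. This pays for all $1/h$ traps when $d\rho^2/h\asymp dh^2$, that is, again when $\rho\asymp h^{3/2}$.

**From Paths to Outputs.** We must also rule out paths that linger near codewords and leave just before the end. All our codes are unions of cosets of one linear code with large dual distance. The walk on these cosets has spectral gap of order $d$, which makes lingering too unlikely. As a result, a set of data probability $1-e^{-cdh^2}$ receives probability only $e^{-cdh^{3/2}}$ from the sampler.

## 7 Conclusion and Future Work

In high dimension, the per-token KL error of the time-frozen sampler has order exactly $3/2$ on deterministic grids. Randomizing the grid improves the order, as it does for the randomized midpoint method (Shen and Lee, 2019).

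A logarithmic gap remains in the middle regime. Our lower bounds assume even $S$ and small $\delta$, and their constants are not optimized. It is also open which natural conditions on non-product data give second order on every grid.

## A Main Proofs

Lemmas 1–4 are proved in Appendix B.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\lambda_u=1-e^{-u}$. For $0\le t\le u$ with $u>0$:*

*(a) $\mathrm{KL}(q_t\Vert q_u)\le\log(1+\chi^2(q_t\Vert q_u))\le(e^{u-t}-1)^2I(u)$.*

*(b) $\mathbb E_{q_u}v_u^2\le I(u)$, and $\mathbb E_{q_u}e^{rv_u}\le\exp(r^2d/(8\lambda_u^2))$ for all real $r$.*

*(c) $|\mathbb E_{q_t}v_u|\le3(e^{u-t}-1)I(u)\le3d$.*

*(d) For each $x$, the function $u\mapsto\lambda_u(v_u(x)+d)$ is nonnegative and nondecreasing.*

*Proof of Theorem 1.* The first inequality follows from (1), (3) and Lemma 9 in Appendix D.

To bound $\mathcal D$, let $\Phi(t,u)=\mathrm{KL}(q_t\Vert q_u)$. By (2), $D=-\partial_t\Phi-\partial_u\Phi$, and $\partial_u\Phi=-\mathbb E_{q_t}v_u$. For a step $[a,b]=[t_{k-1},t_k]$ and $u\ge b$, it follows that
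$$\int_a^bD(t,u)\,dt=\Phi(a,u)-\Phi(b,u)+\int_a^b\mathbb E_{q_t}v_u\,dt.$$
Subtract this from the same identity at $u=b$:
$$\int_a^b[D(t,b)-D(t,u)]\,dt=\int_b^u(\mathbb E_{q_a}v_w-\mathbb E_{q_b}v_w)\,dw+\int_a^b\mathbb E_{q_t}(v_b-v_u)\,dt.$$

Let $\eta\in(0,1]$ and $u\le b+\eta h_k$. By Lemma 1(c), the first integral on the right is $O(\eta h_k^2I(b))$. By Lemma 1(d) and (c),
$$\mathbb E_{q_t}(v_b-v_u)\le\Big(1-\frac{\lambda_b}{\lambda_u}\Big)\mathbb E_{q_t}(v_b+d)\le4(e^{u-b}-1)I(u).$$
So the second integral has the same upper bound. Averaging over $u\in[b,b+\eta h_k]$ and summing over $k$ gives
$$\mathcal D\le C\eta\mathsf B+\frac1\eta\sum_k\frac1{h_k}\int_0^{2h_k}\!\!\int_{t_{k-1}}^{t_k}D(t,t+\ell)\,dt\,d\ell.$$

For $\ell\in(2h_{j-1},2h_j]$, only the steps $k\ge j$ contribute. By (6) and Lemma 1(a), they contribute at most
$$h_j^{-1}(e^\ell-1)^2I(t_{j-1}+\ell)\lesssim h_jI(t_j).$$
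Here we used that the left side is nondecreasing in $\ell$. Integrating over $\ell$ gives $\mathcal D\lesssim\eta\mathsf B+\mathsf A/\eta$. Since $\mathsf A\le\mathsf B$, we may take $\eta=\sqrt{\mathsf A/\mathsf B}$.

On a uniform grid, $\mathsf A\le dh^2/\delta$ and $\mathsf B\le h\int_\delta^\infty I=dh\log(1/\lambda_\delta)$. $\square$

### A.2 Proof of Theorem 2

It suffices to treat $S=2$. For even $S$, split the alphabet into two halves and lift a binary law uniformly over the fibers. The forward chain and the sampler both project onto their binary versions, and projection cannot increase KL.

Define the mesh
$$\Delta=\sup_{t>\delta}\big(e^{-t}-e^{-b(t)}\big),$$
and note that $\Delta\ge e^{-T}$.

**Lemma 2.** *If the data are independent signs with mean $1/2$, then*
$$\mathrm{KL}(q_\delta\Vert\hat p)\ge\frac d2\Big(\int_\delta^\infty e^{-2t}\big(e^{-t}-e^{-b(t)}\big)\,dt\Big)^2.$$

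**Lemma 3.** *There is a universal $c_0\in(0,1/10)$ with the following property. Let $\delta\le1/100$, and suppose that at most $m$ steps are contained in $[\delta,\delta+\tau]$, where $m$ is an integer and*
$$\tau\le c_0,\qquad\Delta\le c_0\tau,\qquad m\ge1/c_0,\qquad m^3\log d\le c_0d\tau^2.$$
*Then some $p$ satisfies $\mathrm{KL}(q_\delta\Vert\hat p)\gtrsim d\tau^2m^{-3/2}$. When $\delta=0$, it has the regularity stated in Theorem 2.*

*Proof of (a).* Substituting $e^{-t}$ as the variable shows that the integral in Lemma 2 is at least $\Delta^3/3$. So if $\Delta>c_0^2$, the error is $\Omega(d)$. Otherwise $K+1\ge e^{-\delta}/\Delta$ forces $K\ge1/c_0$, and Lemma 3 applies with $\tau=c_0$ and $m=K$.

*Proof of (b).* On at least half of $[\delta,\delta+1]$ we have $b(t)-t\ge h/2$. So Lemma 2 gives $\Omega(dh^2)$. Put
$$m=\big\lfloor c_0\min\{1/h,\ dh^2/\log d\}\big\rfloor.$$
If $m<1/c_0$, we are done. Otherwise $\Delta\le h\le c_0mh$, and Lemma 3 with $\tau=mh$ gives $\Omega(dh^2\sqrt m)$. $\square$

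### A.3 Proof of Corollary 1

Let $\vartheta(x)=-3\log(1-x^3)$ and $x=k/(K+1)$. Both $\vartheta'$ and $\vartheta''$ are increasing, and $\vartheta(0)=\vartheta'(0)=0$. Therefore
$$h_k\lesssim\frac{x^2}{K(1-x)},\qquad 0\le h_k-h_{k-1}\lesssim\frac x{K^2(1-x)^2},\qquad I(t_k)\lesssim\frac{d(1-x)^3}{x^3}.$$
This gives $\mathsf A\lesssim d/K^2$ and $\mathsf B\lesssim d/K$. Also $h_K\le3\log2$ and $e^{-T}\le27/K^3$. Now apply Theorems 1 and 2(a). $\square$

### A.4 Proof of Theorem 3

**Lemma 4.** *Fix $S$ and $\delta>0$, and let constants depend on them. On a uniform grid:*

*(a) If $dh^2\le1$, then $\mathcal D\lesssim dh^2$.*

*(b) If $h\le(\log d/d)^{1/3}$ and $T\le d$, then $\mathcal D\lesssim(dh^2+\log d)^{3/2}$.*

Since $e^{-T}\le h^2$, the upper bounds follow from (5), Lemma 4 and Theorem 1. The lower bounds follow from Theorem 2(b). $\square$

### A.5 Proofs of Propositions 1 and 2

For Proposition 1, extend the grid to infinity. For each $t>\delta$, the lag $b(t)-t$ is then uniform on $[0,h)$. By (6) and Lemma 1(a),
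$$\mathbb E\,\mathcal D\le\frac1h\int_0^h\mathrm{KL}(q_\delta\Vert q_{\delta+\ell})\,d\ell\lesssim\frac{dh^2}\delta.$$

For Proposition 2, we have $q_t(x)=2^{-d}(1+\frac12e^{-dt}\prod_ix_i)$. Compare the stationary forward chain with the sampler using (3):
$$\mathrm{KL}(\pi\Vert\hat p)\lesssim dh\sum_{k\ge1}e^{-2dhk}.$$
This tends to zero as $dh\to\infty$, while $\mathrm{TV}(p,\pi)=1/4$. Pinsker's inequality finishes the proof. $\square$

## B Omitted Proofs in Appendix A

### B.1 Proof of Lemma 1

Let $U$ be the set of coordinates resampled by time $u$. Then
$$q_u=\sum_U\lambda_u^{|U|}(1-\lambda_u)^{d-|U|}\mu_U,$$
where the laws $\mu_U$ do not depend on $u$. Differentiating gives
$$v_u(x)=\lambda_u^{-1}\,\mathbb E\big[\,|U|\mid X_u=x\big]-d.$$

Part (a) follows by data processing from the Bernoulli product laws of $U$. Part (b) follows from Jensen's inequality, the binomial variance and Hoeffding's lemma. For (d), the posterior of $U$ is an exponential family with statistic $|U|$, and its parameter $\log(\lambda_u/(1-\lambda_u))$ increases with $u$.

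For (c), draw $x\sim q_t$ and then draw $U$ from its posterior at level $u$. Let $\bar\lambda=\mathbb E|U|/d$, so that $\mathbb E_{q_t}v_u=d(\bar\lambda-\lambda_u)/\lambda_u$. Put $\zeta=\lambda_u-\lambda_t$. Tensorization and data processing give
$$d\,\mathrm{kl}(\bar\lambda\Vert\lambda_u)\le\mathrm{KL}(q_t\Vert q_u)\le d\,\mathrm{kl}(\lambda_t\Vert\lambda_u)\le\frac{d\zeta^2}{\lambda_u(1-\lambda_u)}.$$
If $\bar\lambda\le\lambda_u$, this forces $\bar\lambda\ge\lambda_t$. If $\zeta'=\bar\lambda-\lambda_u>0$, then $\mathrm{kl}(\bar\lambda\Vert\lambda_u)\ge\zeta'^2/(2\bar\lambda(1-\lambda_u))$. Since $\zeta\le\lambda_u$, we get $\zeta'^2\le2\zeta^2+2\zeta\zeta'$, and so $\zeta'\le3\zeta$. Finally, $d\zeta/\lambda_u=(e^{u-t}-1)I(u)\le d$. $\square$

### B.2 Proof of Lemma 2

The sampler's coordinates are independent. Let $\hat\nu_t$ be their mean, let $\nu_t=e^{-t}/2$, and write $\nu=\nu_{b(t)}$. A sign $z$ flips at rate $\frac12(1-\nu z)/(1+\nu z)$. Hence the bias $\nu_t-\hat\nu_t$ satisfies
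$$-\partial_t(\nu_t-\hat\nu_t)=\frac{2(\nu_t-\nu)}{1-\nu^2}-\frac{1+\nu^2}{1-\nu^2}(\nu_t-\hat\nu_t).$$
This also holds for $t>T$ if we set $\hat\nu_t=0$ there. The source term is at least $e^{-t}-e^{-b(t)}$, and the damping coefficient is at most $2$. So $\nu_\delta-\hat\nu_\delta$ is at least the stated integral. Apply Pinsker's inequality in each coordinate. $\square$

### B.3 Proof of Lemma 3

**Parameters.** Let $n=\lfloor d/2\rfloor$ and write states as $(y,z)\in\mathbb F_2^n\times\{\pm1\}^n$. A leftover coordinate is taken independent and uniform, and is ignored.

Shift the time axis so that $t_0=1/100$. This does not increase $\Delta$. We construct a forward flow $(q_t)_{t\ge0}$ in the shifted time and take $q_{1/100-\delta}$ as the data. Set
$$\iota=\frac{\tau}{10^4m},\qquad\rho=\frac{\iota}{100\sqrt m},\qquad\Lambda=\frac{n\iota^2}{4m}=2500\,n\rho^2.$$
By taking $c_0$ small, we may assume that $m$, $1/\tau$, $1/\rho$ and $n\rho^2/\log n$ exceed any given constant. We also have $m\le n$. These facts are used throughout.

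Steps that start before $t_0+2\tau$ have length at most $2\Delta$. Call a step a *trap step* if it lies in $[t_0,t_0+\tau]$ and has length at least $\tau/(4m)$. The trap steps have total length at least $\tau-2\Delta-\tau/4\ge\tau/2$. Let $b_1<\dots<b_J$ be their right endpoints, so that $J\le m$.

Let $\theta_t=(1-e^{-t})/2$ be the flip probability. It lies in $[0.0049,0.0075]$ for $t\in[t_0,t_0+3\tau]$. Moreover,
$$\theta_{b_j}-\theta_{b_{j-1}}\ge\iota\ge100\rho\qquad(2\le j\le J).\tag{7}$$

**Codes.** Let $R_j=\lceil(\theta_{b_j}+\rho)n\rceil$. For a multiset $C_j$ in $\mathbb F_2^n$, let $N_j(y,r)$ count its elements at distance $r$ from $y$. The average of this count over $y$ is $e_j(r)=|C_j|\binom nr2^{-n}$.

**Lemma 5.** *There is a subspace $V\subset\mathbb F_2^n$ whose dual has minimum weight at least $n/100$, and there are multiset unions $C_1,\dots,C_J$ of cosets of $V$, such that for all $j$ and $y$:*

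*(a) If $r\le R_j$, then $e_j(r)\le2n^2e^{r-R_j}$.*

*(b) If $R_j\le r<0.15n$, then*
$$\Big|\frac{N_j(y,r)}{e_j(r)}-1\Big|\le\frac12e^{-(r-R_j)/2}\qquad\text{and}\qquad\sum_{r'\le r}N_j(y,r')\le3n\,e_j(r).$$

Let $C_0=\mathbb F_2^n$. After noising for time $t$, a uniform element of $C_j$ has the following density relative to $\pi$:
$$f^j_t(y)=\sum_r\binom nr\theta_t^r(1-\theta_t)^{n-r}\frac{N_j(y,r)}{e_j(r)}.\tag{8}$$
In particular, $f_t^0=1$.

**The Data.** Let $\gamma_t$ be the law of $n$ independent signs with mean $e^{-t}/2$. Let $\bar\gamma_t$ be the equal mixture of the two product laws with means $(\frac12\pm\iota)e^{-t}$. Put
$$w_j=e^{-(2m-j)\Lambda},\qquad W=\sum_{j=0}^Jw_j\le2e^{-m\Lambda},\qquad F_t=\sum_{j=0}^Jw_jf_t^j,$$
and define
$$q_t(y,z)=\frac{2^{-n}}{1+W}\big[\gamma_t(z)+F_t(y)\bar\gamma_t(z)\big].$$
By (1), the scores are at most $201$ for $t\ge t_0$. The $y$-coordinates have uniform marginals, because the dual of $V$ has no word of weight one. The $z$-coordinates have mean $e^{-t}/2$. This gives the claimed regularity.

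**The Trap.** Fix $k\in\{1,\dots,J\}$. Write $F=F_{b_k}=\varphi+\psi$, where $\varphi$ collects the terms with $j<k$ and $\psi$ those with $j\ge k$. Let $\mathcal L$ be the generator on $\mathbb F_2^n$ with rates $F(y')/(2F(y))$ between neighbors, and put
$$g=\varphi/F+e^{-2\Lambda}.$$

**Lemma 6.** *We have $\mathcal Lg\le g$ everywhere. Moreover, $\mathcal Lg\le-\rho n\,g$ on a $V$-invariant set $G_k$ with $\pi(G_k^c)\le4/n$.*

Let $\mathsf T$ be the time for which $y\in G_k$ during the $k$-th trap step, summed over $k$. Let $\Omega=\{(y,z):F_{t_0}(y)\le1\}$.

**Lemma 7.** *Under the sampler, $\Pr(\mathsf T\ge\tau/4)\le e^{-\rho n\tau/1000}$.*

**Lemma 8.** *Under the sampler, $\Pr(\mathsf T<\tau/4\text{ and the output is in }\Omega)\le2e^{-n\tau^2/200}$.*

Lemmas 5–8 are proved in Appendix C. Since $\rho\le\tau$, the last two give
$$\hat p(\Omega)\le3e^{-\rho n\tau/1000}.$$
Markov's inequality gives $q_{t_0}(\Omega^c)\le\pi(F_{t_0}>1)+W\le2W\le1/2$. By data processing,
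$$\mathrm{KL}(q_{t_0}\Vert\hat p)\ge q_{t_0}(\Omega)\log\frac1{\hat p(\Omega)}-\log2\gtrsim\rho n\tau\asymp\frac{d\tau^2}{m^{3/2}}.\qquad\square$$

### B.4 Proof of Lemma 4

*(a)* For a positive law $\nu$, put
$$\mathcal B_\nu(f,f')=\sum_{x\ne x'}Q(x,x')\nu(x')\,(f(x')-f(x))(f'(x')-f'(x)).$$
Differentiating the definition of $D$ gives $\partial_uD(t,u)=-\mathcal B_{q_u}(q_t/q_u,v_u)$. If $\mu_t$ (possibly signed) and $\nu_t$ solve the forward equation, then
$$\partial_t\sum_x\frac{\mu_t(x)^2}{\nu_t(x)}=-\mathcal B_{\nu_t}\Big(\frac{\mu_t}{\nu_t},\frac{\mu_t}{\nu_t}\Big).$$
Apply this with $\nu_t=q_{t+\ell}$, once for $\mu_t=q_t$ and once for $\mu_t=\partial_tq_{t+\ell}$. Since $D(t,t)=0$, Cauchy–Schwarz and Lemma 1(a,b) give
$$\mathcal D\le\int_0^h\!\!\int_\delta^\infty|\partial_uD(t,t+\ell)|\,dt\,d\ell\le\int_0^h\sqrt{\chi^2(q_\delta\Vert q_{\delta+\ell})\,I(\delta+\ell)}\,d\ell\lesssim dh^2.$$

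*(b)* Theorem 1 covers bounded $d$, so let $d$ be large. Put $L=dh^2+\log d$, which is $o(d)$. The operator $\mathsf R=\mathrm{Id}+Q/d$ resamples one random coordinate. For integers $N\ge0$ and $t\ge\delta$, define the forward flows
$$\nu^N_t=e^{(t-\delta/2)Q}\,\mathsf R^Np.$$
Their scores are bounded above and below by (1). Let $\mathcal W=\{N:|N-d\delta/2|\le C_1\sqrt{dL}\}$, where $C_1$ is a large constant.

Fix $t\ge\delta$ and $u=t+\ell$ with $0\le\ell\le h$. Then $q_u=\mathbb E\,\nu_t^N$, where $N\sim\mathrm{Poi}(d(\delta/2+\ell))$ counts the resamplings up to time $\delta/2+\ell$. So $s_u(x,\cdot)$ is the average of the scores of $\nu_t^N$ under the posterior of $N$ given $X_u=x$.

Let $N'$ count all resamplings up to time $u$. Given $N'$, the variable $N$ is $\mathrm{Bin}(N',(\delta/2+\ell)/u)$ and is independent of $X_u$. When $N'\ge du/2$, its variance is $\Omega(d)$, so each value has probability $O(d^{-1/2})$. Put
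$$\varepsilon(x)=\Pr(N\notin\mathcal W\text{ or }N'<du/2\mid X_u=x).$$
Convexity of $D_I$ in its second argument gives
$$D(t,u)\lesssim d^{-1/2}\sum_{N\in\mathcal W}\mathcal J(q_t\Vert\nu_t^N)+d\,\mathbb E_{q_t}\varepsilon.$$
By Cauchy–Schwarz, Lemma 1(a) and Poisson tail bounds,
$$\mathbb E_{q_t}\varepsilon\le e^{Cdh^2}\big(2e^{-cC_1^2L}+e^{-cd}\big)^{1/2}\le d^{-2}.$$
Take $u=b(t)$, integrate over $t\le T\le d$, and use (2):
$$\mathcal D\lesssim1+d^{-1/2}\sum_{N\in\mathcal W}\mathrm{KL}(q_\delta\Vert\nu_\delta^N).$$

Since $|\mathcal W|\lesssim\sqrt{dL}$, it remains to show that each divergence is $O(L)$. The laws $q_\delta$ and $\nu_\delta^N$ are mixtures of $\mathsf R^ip$, with $i\sim\mathrm{Poi}(d\delta)$ and $i\sim N+\mathrm{Poi}(d\delta/2)$ respectively. By convexity, we may split $q_\delta$ according to whether $|i-d\delta|\le d\delta/4$.

The outer part has mass $e^{-\Omega(d)}$. It contributes $O(1)$, because $\nu_\delta^N\ge e^{-Cd}$ pointwise. On the inner part, Stirling's formula bounds the log-ratio of the two laws of $i$ by $C+C(i-N-d\delta/2)^2/d$. Its mean is $O(L)$, and data processing finishes the proof. $\square$

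## C Omitted Proofs in Appendix B

### C.1 Proof of Lemma 5

Let $V$ be the kernel of a uniformly random binary matrix with $\lfloor0.9n\rfloor$ rows. The binary entropy satisfies $H_2(0.3)<0.9$ and $H_2(0.01)<0.1$. By the Gilbert–Varshamov union bound, we can therefore fix $V$ with minimum weight at least $0.3n$ and dual minimum weight at least $n/100$.

For $r<0.15n$, a coset of $V$ has at most one point at distance $r$ from $y$. Let $C_j$ consist of independent uniform cosets, as few as are needed for $e_j(R_j)\ge n^2$. Then $e_j(R_j)\le n^2+1$. For $r<0.15n$, we have $e_j(r+1)/e_j(r)=(n-r)/(r+1)\ge3$. This proves (a), and it gives $e_j(r)\ge n^2e^{r-R_j}$ in the range of (b).

Each $N_j(y,r)$ with $r<0.15n$ is a sum of independent indicators. By Bernstein's inequality, the bound
$$|N_j(y,r)-e_j(r)|\le2n+2\sqrt{n\,e_j(r)}$$
fails with probability at most $2e^{-2n}$. So we can fix codes for which it holds for all $j$, $y$ and such $r$. This gives the first claim in (b). It also gives $N_j(y,r')\le2n^2$ for $r'<R_j$, and summing gives the second claim. $\square$

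### C.2 Proof of Lemma 6

Write $\theta=\theta_{b_k}$. A codeword $c\in C_j$ at distance $r_c$ from $y$ contributes
$$a_c=w_j\,2^n\theta^{r_c}(1-\theta)^{n-r_c}/|C_j|$$
to $F(y)$. Here $Q$ denotes the forward generator on $\mathbb F_2^n$. The forward equation gives $Qa_c=\sigma(r_c-\theta n)a_c$, where $\sigma=(\frac12-\theta)/(\theta(1-\theta))\in[60,110]$. Let $c$ range over the codewords in $\varphi$ and $c'$ over those in $\psi$. Then
$$\mathcal Lg=\frac{\psi\,Q\varphi-\varphi\,Q\psi}{F^2}=\frac\sigma{F^2}\sum_{c,c'}a_ca_{c'}(r_c-r_{c'}).\tag{9}$$

**Bounds Valid for All $y$.** In (8), keep only a mode of the binomial for $j=k-1$, and only $r=R_k$ for $j=k$. The binomial mass at $r$ is at least $e^{-n\,\mathrm{kl}(r/n\Vert\theta)}/(n+1)$. By (7) and Lemma 5(b),
$$\varphi\ge\frac{w_{k-1}}{4n},\qquad\psi\ge\frac{w_k\,e^{-1000n\rho^2}}{4n}.\tag{10}$$

Let $r_*=(\theta+\rho/3)n$. For $r\ge0.15n$, we have $2^n\theta^r\le0.97^n$. For smaller $r>r_*$, we use Lemma 5(b) and Hoeffding's inequality. Together with (10), this gives
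$$\sum_{c:\,r_c>r_*}a_c\le2w_{k-1}\big(\tfrac32e^{-2n\rho^2/9}+0.97^n\big)\le\frac\varphi{n^2}.\tag{11}$$

Now fix $c'\in C_{j'}$ with $j'\ge k$. If $c\in C_j$ and $r_c\ge r_{c'}$, then $a_c\le a_{c'}w_j|C_{j'}|/(w_{j'}|C_j|)$. The ratio $e_j(r)/|C_j|$ does not depend on $j$, and the ball bound in Lemma 5(b) also holds for $C_0$ at radius $\lfloor r_*\rfloor$. Hence
$$\sum_{c:\,r_{c'}\le r_c\le r_*}a_c\le3n\,e_{j'}(\lfloor r_*\rfloor)\,a_{c'}\sum_{j<k}\frac{w_j}{w_{j'}}\le6n^3e^{-2\rho n/3}a_{c'}.\tag{12}$$
Every positive term in (9) is covered by (11) or (12). Therefore
$$\mathcal Lg\le\frac\sigma n\cdot\frac\varphi F+6\sigma n^4e^{-2\rho n/3}\le g,$$
where we used $2\Lambda\le\rho n/3$ and $\rho n\gg\log n$.

**The Good Set.** Let $\mathcal N$ be the set of $y$ within distance $(\theta_{b_j}+2\rho/3)n$ of $C_j$ for some $j\ge1$. Lemma 5(a) gives $\pi(\mathcal N)\le4mn^2e^{-\rho n/3}\le1/n$. For $j\ge k$, Hoeffding's inequality and (7) give
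$$\mathbb E_\pi\big[f^j_{b_k};\mathcal N^c\big]\le e^{-2n\iota^2(j-k)^2}\le e^{-(j-k)\Lambda}.$$
Thus $\mathbb E_\pi[\psi;\mathcal N^c]\le mw_k$. Also $\mathbb E_\pi\varphi\le2w_{k-1}$. Define
$$G_k=\{y\notin\mathcal N:\ \varphi\le nw_{k-1},\ \psi\le nmw_k\}.$$
This set is $V$-invariant, and Markov's inequality gives $\pi(G_k^c)\le4/n$.

On $G_k$, (10) gives $\psi\ge\varphi$ and $\varphi/F\ge e^{-\Lambda}/(8n^2m)\ge e^{-2\Lambda}$. Hence $\varphi\psi/F^2\ge g/4$. Every $r_{c'}$ exceeds $r_*+\rho n/3$. By (11), the $a_c$-weighted mean of $r_c$ is at most $r_*+1/n$. So (9) gives $\mathcal Lg\le-\sigma(g/4)(\rho n/4)\le-\rho n\,g$. $\square$

### C.3 Proof of Lemma 7

Work in the $k$-th trap step, and write the sampler's generator as $\mathcal A_y+\mathcal A_z$. Let $\nu=e^{-b_k}/2\in[0.49,0.5]$, and let $\bar z$ be the mean of the coordinates of $z$. Put
$$\xi=\frac{\bar z-\nu}\iota,\qquad\alpha(\xi)=\min\{1,(|\xi|-6)_+\},\qquad H(y,z)=g(y)^{\alpha(\xi)}\,e^{-\rho n\iota\arctan\xi}.$$

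**Moves of $y$.** We have $\mathcal A_y=\omega Q+(1-\omega)\mathcal L$, where $\omega=\gamma/(\gamma+F\bar\gamma)$ is evaluated at level $b_k$. Let $\iota'=\iota e^{-b_k}$. Use $\log(1+x)\ge x-x^2$ for small $|x|$, and the identity $z_i/(1+\nu z_i)=(z_i-\nu)/(1-\nu^2)$. These show that one of the two components of $\bar\gamma$ has log-likelihood ratio against $\gamma$ at least
$$n\iota'|\bar z-\nu|-4n\iota'^2.$$
For $|\xi|\ge6$, this is at least $n\iota^2=4m\Lambda$. Since $F\ge w_0$, we then have $\omega\le2e^{-2m\Lambda}\le n^{-2}$.

Neighboring values of $g$ differ by a bounded factor, by (1), so $Qg\le Cng$. Lemma 6 and the inequality $x^\alpha-1\le\alpha(x-1)$ now give, at every state,
$$\frac{\mathcal A_yH}H\le\alpha(\xi)\Big(2-\frac{\rho n}2\mathbf 1_{G_k}\Big).$$

**Moves of $z$.** The flip rate of $z_i$ is a weighted average of $\frac12(1-\mu z_i)/(1+\mu z_i)$ over $\mu\in\{\nu,\nu\pm\iota'\}$. The total rate is therefore $O(n)$. The total upward rate minus the total downward rate is
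$$n\nu/2+O\big(n\iota(1+|\xi|)\big).$$
A flip changes $\xi$ by $\pm2/(n\iota)$. We have $|\log g|\le2\Lambda$, $\Lambda/(n\iota)=25\rho/\sqrt m$ and $1/(n\iota)\le\iota\le1/m$. So the flip changes $\log H$ by $\mp2\rho/(1+\xi^2)+O(\rho/\sqrt m)$. It follows that
$$\frac{\mathcal A_zH}H\le-\frac{\rho n\nu}{1+\xi^2}+\frac{C\rho n}{\sqrt m}.$$

**Conclusion.** Either $\alpha(\xi)=1$ or $1+\xi^2\le50$. Since $\rho n/\sqrt m\ge2$, we obtain
$$\frac{(\mathcal A_y+\mathcal A_z)H}H\le-\frac{\rho n}{110}\mathbf 1_{G_k}+\frac{C\rho n}{\sqrt m}.$$
During the step, $H\exp(-\int(\mathcal A_y+\mathcal A_z)H/H)$ is a martingale. The oscillation of $\log H$ is at most $2\Lambda+1+3.2\rho n\iota\le4\rho n\iota$. Applying the Markov property over the at most $m$ trap steps gives
$$\mathbb E\,e^{\rho n\mathsf T/110}\le\exp\big(4\rho n\iota m+C\rho n\tau/\sqrt m\big)\le e^{\rho n\tau/1000}.$$
Since $1/440>2/1000$, Markov's inequality proves the lemma. $\square$

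### C.4 Proof of Lemma 8

Call the event $E$. Let $t_*$ be the first grid point at or above $t_0+2\tau$, so that $t_*\le t_0+3\tau$. Let $P$ be the law of the true process $(X_t)$ on $[t_0,t_*]$. Let $P'$ be the law of the sampler on this interval when it starts from $q_{t_*}$.

**Step 1: The True Process.** We use the spectral method for occupation times (Lezaud, 1998). The $V$-invariant functions are spanned by the characters indexed by the dual of $V$. So $Q$ has spectral gap at least $\Gamma=n/100$ on this subspace of $L^2(\pi)$. Write such a function as $f=\bar f+f_0$, where $\bar f$ is its mean. Then
$$\big\langle f,(Q+\tfrac\Gamma2\mathbf 1_{G_k^c})f\big\rangle\le-\Gamma\Vert f_0\Vert^2+\Gamma\big(\pi(G_k^c)\bar f^2+\Vert f_0\Vert^2\big)\le\frac{\Vert f\Vert^2}{25}.$$

Let $\mathsf T'$ be the total time spent outside the sets $G_k$ during their trap steps. For the stationary $y$-walk, the Feynman–Kac formula gives $\mathbb E\,e^{\Gamma\mathsf T'/2}\le e^{\tau/25}\le2$. On $E$ we have $\mathsf T'\ge\tau/4$. Under $P$, the $y$-process is the forward walk, and its density at $t_0$ is at most $2$ on $\Omega$. Hence
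$$P(E)\le4e^{-n\tau/800}.$$

**Step 2: Freezing on $[t_0,t_*]$.** Consider a step $[a,b]$ and condition on $X_b$. Take the chain with generator $Q$ started at $X_b$ as the reference. By symmetry of $Q$, the true reversed path has density $q_a(X_a)/q_b(X_b)$. By Girsanov's formula, the sampler's path has density
$$\frac{q_b(X_a)}{q_b(X_b)}\exp\Big(-\int_a^bv_b(X_u)\,du\Big).$$
Writing $a(u)$ for the left endpoint of the step containing $u$, we get
$$\frac{dP'}{dP}=\exp\int_{t_0}^{t_*}\big[v_u(X_{a(u)})-v_{b(u)}(X_u)\big]\,du.$$
Apply Jensen's inequality, and then Cauchy–Schwarz with Lemma 1(a,b):
$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2\le\max_{\pm}\ \sup_{t_0\le t\le u\le t_*}\mathbb E_{q_t}e^{\pm4(t_*-t_0)v_u}\le e^{Cn\tau^2}.$$
Since $\tau\le c_0$, Cauchy–Schwarz gives $P'(E)\le2e^{Cc_0n\tau-n\tau/1600}$.

**Step 3: The Codes Are Invisible above $t_*$.** In (8) at time $t_*$, keep only the terms with $|r-\theta_{t_*}n|\le\tau n/10$. They satisfy $r-R_j\ge\tau n/4$. Lemma 5(b) and Hoeffding's inequality give $f^j_{t_*}\ge1-3e^{-n\tau^2/50}$ everywhere. The $L^1(\pi)$ distance to $1$ is nonincreasing in time, and all coordinates have been resampled by time $t$ except with probability $ne^{-t}$. Hence, for $t\ge t_*$,
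$$\Vert f^j_t-1\Vert_{L^1(\pi)}\le\min\{6e^{-n\tau^2/50},\ 2ne^{-t}\}.\tag{13}$$

Define a hybrid chain that starts from $\pi$ at level $T$, flips each $y_i$ at rate $1/2$, and uses the sampler's rates for $z$. Its $y$-marginal is always uniform. Let $\mu$ be its law at level $t_*$.

At a grid level $b$, the sampler's score $s$ for a move $y\to y'$ lies between $1$ and $F_b(y')/F_b(y)\in[1/201,201]$. Therefore
$$D_I(1\Vert s)\lesssim|F_b(y)/W-1|+|F_b(y')/W-1|.$$
By (3) and (13), the KL divergence of the hybrid from the sampler on $[t_*,T]$ is $O(n^2e^{-n\tau^2/50})$. By Pinsker's inequality, the sampler's law at $t_*$ is within $e^{-n\tau^2/200}$ of $\mu$ in total variation.

**Step 4: Comparing $\mu$ with $q_{t_*}$.** Compare the hybrid with the exact reverse chain of the flow $2^{-n}\gamma_t$. Their $y$-rates agree. Their $z$-rates lie in $[1/8,2]$, and the squared difference of each rate at level $t$ is $O((\Delta+\iota^2)e^{-t})$. Their initial laws satisfy $1+\chi^2\le\exp(ne^{-2T})\le e^{n\Delta}$. Since $q_{t_*}\ge2^{-n-1}\gamma_{t_*}$, (4) and data processing give
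$$\sum_x\frac{\mu(x)^2}{q_{t_*}(x)}\le2e^{Cn(\Delta+\iota^2)}\le2e^{C'c_0n\tau}.$$

By Step 3 and Cauchy–Schwarz, the sampler satisfies
$$\Pr(E)\le e^{-n\tau^2/200}+\big(2e^{C'c_0n\tau}P'(E)\big)^{1/2}.$$
By Step 2, this is at most $2e^{-n\tau^2/200}$ once $c_0$ is small enough. $\square$

## D Bregman Divergence

**Lemma 9.** *If $a,b,c>0$, $M\ge1$ and $b\le Mc$, then*
$$D_I(a\Vert c)\le(2+\log M)\,D_I(a\Vert b)+3D_I(b\Vert c).$$

*Proof.* Let $L=\log(b/c)$ and $\eta=1/(1+\log M)$, so that $\eta L\le1$. We have
$$D_I(a\Vert c)=D_I(a\Vert b)+D_I(b\Vert c)+(a-b)L.$$
The Fenchel–Young inequality gives
$$(a-b)\eta L\le D_I(a\Vert b)+b(e^{\eta L}-1-\eta L)\le D_I(a\Vert b)+b\eta^2L^2.$$
Finally, $D_I(b\Vert c)=b(e^{-L}-1+L)\ge bL^2/(2+L_+)\ge b\eta L^2/2$. Combining these three relations proves the lemma. $\square$
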